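\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Ical}{\mathcal I_{\mathrm{cal}}}
\newcommand{\Itest}{\mathcal I_{\mathrm{test}}}
\newcommand{\Scal}{S^{\mathrm{cal}}}
\newcommand{\Stest}{S^{\mathrm{test}}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}

\title{Symmetric Calibration with a Random Target:\\ A Direct Proof of Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many decisions depend on a total of unknown labels. Luo and Zhou's symmetric
calibration gives a prediction interval for such a total, with coverage
$1-\alpha$ when the groups of labels are disjoint and exchangeable. This paper
proves their theorem from the definitions in two short paragraphs. We toss the
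coins that split the data, sort the groups, and only then choose the target
group at random. The proof needs neither exchangeability of the scores nor the
conformal quantile lemma. The same construction recovers and strengthens their
bound for overlapping groups, and proves the validity of their stratified
algorithm.
\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk2005} turns a fitted model into prediction sets
with finite-sample coverage. In its basic form it concerns one label, whereas
the cost of a route or the total of a class involves many. \citet{luo2025} treat
such sums by \emph{Conformal Interval Arithmetic (CIA)} with \emph{symmetric
calibration}. Fair coins divide each group into a calibration part and a test
part. The calibration parts of the other groups then determine an interval for
the test part of a target group. Their main theorem states that this interval
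has valid coverage.

Their proof, the simplest one we know in the literature, is a brief reduction to
ordinary conformal prediction. It rests on three facts about random scores.
First, the calibration scores remain exchangeable after the random split.
Second, by the quantile lemma behind their Proposition~1, the calibration score
of the target therefore lies at or below the threshold with probability at least
$1-\alpha$. Third, swapping the two parts of the target shows that the rank of
its test score has the same law as the rank of its calibration score. Their
appendix proves the third fact and takes the first two as known.

Our proof can be summarized as a change in the order of two random choices. Since
the groups are exchangeable, the target may be drawn at random. We draw it
\emph{after} tossing the coins, and let heads mean ``test'' in the target and
``calibration'' elsewhere. Only the heads are then ever scored, so the groups can
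be sorted before the target is known. The interval covers whenever the target
falls in the first $1-\alpha$ fraction of this list.

None of the three facts has to be established. We make no claim about the
distribution of any score, and the calibration score of the target never
appears. Ties, which have positive probability because empty parts score zero,
need no separate treatment. The only probability we compute is that a uniform
draw from $n$ objects lands among $m$ given ones. Random targets are a familiar
device, and our two readings of a coin express the symmetry that Luo and Zhou
use in their swap. The saving comes from combining the two so that one sorted
list serves every target.

The contributions are as follows:
\begin{enumerate}
\item We prove the main theorem of \citet{luo2025}, under its original
hypotheses, without any auxiliary lemma (Theorem~\ref{thm:disjoint}).
\item From the same list we obtain their overlap bound, together with a bound
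that depends only on the probability that two groups meet
(Theorem~\ref{thm:overlap}).
\item We show that their stratified algorithm is valid within every stratum
(Theorem~\ref{thm:strata}).
\end{enumerate}

\section{Preliminary and Problem Setup}

We first fix the notation and then recall the interval of \citet{luo2025}.

\subsection{Groups and Scores}

As usual in split conformal prediction, we condition on the training data, so the
model $\hat f$ is fixed. Write $\hat y_i=\hat f(x_i)$. The remaining indices form
finite groups $S_1,\dots,S_n$, whose sizes may be random. Here $n=K+1\ge2$ in the
notation of Luo and Zhou, and $[n]=\{1,\dots,n\}$. By \emph{the data} we mean the
groups and their samples $Z_k=(x_i,y_i)_{i\in S_k}$. The groups are
\emph{exchangeable} if permuting $Z_1,\dots,Z_n$ does not change their joint law.
Nothing is assumed about the samples within a group.

The union of the groups is divided into $\Ical$ and $\Itest$. Put
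$\Scal_k=S_k\cap\Ical$ and $\Stest_k=S_k\cap\Itest$, and give each index set $T$
the score
\[
s(T)=\Bigl|\sum_{i\in T}(y_i-\hat y_i)\Bigr|.
\]

\subsection{Conformal Interval Arithmetic}

Fix $\alpha\in(0,1)$ and let $m=\lceil n(1-\alpha)\rceil$. For a target group $j$,
let $Q_j$ be the $m$-th smallest of the scores $s(\Scal_k)$, $k\ne j$, counted
with multiplicity, with $Q_j=\infty$ if $m=n$. The prediction interval is
\[
\mathcal C(\Stest_j)=\Bigl[\sum_{i\in\Stest_j}\hat y_i-Q_j,\
\sum_{i\in\Stest_j}\hat y_i+Q_j\Bigr].
\]
We call group $j$ \emph{covered} if this interval contains
$\sum_{i\in\Stest_j}y_i$. This means $s(\Stest_j)\le Q_j$, or equivalently
\begin{equation}\label{eq:cover}
\#\{k\ne j: s(\Scal_k)<s(\Stest_j)\}<m.
\end{equation}

\section{Symmetric Calibration with a Random Target}

Condition~\eqref{eq:cover} looks at just one part of each group: the test part of
the target and the calibration part of every other group. A fair coin can be read
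either way, so we can arrange that these parts are always the heads, as in
Figure~\ref{fig:coins}. Appendix~\ref{app:main} turns this observation into a
complete proof of the following theorem.

\begin{theorem}[Luo and Zhou]\label{thm:disjoint}
Assume that
\begin{itemize}
\item[(a)] no two groups share an index;
\item[(b)] $Z_1,\dots,Z_n$ are exchangeable;
\item[(c)] given the data, each index goes to $\Ical$ or to $\Itest$ with
probability $1/2$, independently of the other indices.
\end{itemize}
Then
\[
\PP\Bigl(\sum_{i\in\Stest_n}y_i\in\mathcal C(\Stest_n)\Bigr)\ge1-\alpha.
\]
\end{theorem}

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{r|c|c|c|c|c|}
\cline{2-6}
heads (scored) & $\Scal_1$ & $\cdots$ & $\Stest_J$ & $\cdots$ & $\Scal_n$\\
\cline{2-6}
tails (unused) & $\Stest_1$ & $\cdots$ & $\Scal_J$ & $\cdots$ & $\Stest_n$\\
\cline{2-6}
\end{tabular}
\caption{The coins determine the sets in both rows. The target $J$, drawn
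afterwards, determines only their names.}
\label{fig:coins}
\end{figure}

\begin{remark}
Condition (c) is the splitting rule of the original theorem. As Luo and Zhou point
out, it differs from requiring $|\Ical|=|\Itest|$ exactly. Neither their theorem
nor this paper treats that variant.
\end{remark}

\section{Extensions}

\citet{luo2025} extend their method in three directions. The same sorted list
handles each of them. Nothing in this section is needed for
Theorem~\ref{thm:disjoint}.

\subsection{Overlapping Subsets}

When groups overlap, it matters which samples they share. We therefore read
$Z_k=(x_i,y_i)_{i\in S_k}$ in (b) as an indexed family, which records $S_k$ as
well as the values. In the disjoint case the values alone suffice. Drawing the
target can now alter the scores of the groups that meet it, but only those later
in the list can do harm.

\begin{theorem}\label{thm:overlap}
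Assume (b), in the sense just described, and (c). Let
\[
\delta=\frac1n\max_{j\in[n]}\#\{k\ne j:S_k\cap S_j\ne\emptyset\},
\qquad \rho=\PP(S_1\cap S_2\ne\emptyset).
\]
Then group $n$ is covered with probability at least
$1-\alpha-\min\{\EE\delta,\sqrt\rho\}$.
\end{theorem}

For constant $\delta$, the bound $1-\alpha-\delta$ is Theorem~2 of
\citet{luo2025}. The term $\sqrt\rho$ helps when overlap is uneven. Suppose one
group, numbered at random, meets all the others, and the others are disjoint.
Then $\delta=1-1/n$, whereas $\sqrt\rho=\sqrt{2/n}$.

\subsection{Stratified Conformal Prediction}

Fix a partition of the nonnegative integers into strata. If $|\Stest_j|$ lies in
stratum $C$, Algorithm~2 of \citet{luo2025} calibrates only on the groups $k\ne j$
with $|\Scal_k|\in C$. When there are $N$ such groups, $Q_j$ is the
$\lceil(N+1)(1-\alpha)\rceil$-th smallest of their calibration scores, or $\infty$
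if this number exceeds $N$. They do not state a coverage theorem for this
algorithm.

\begin{theorem}\label{thm:strata}
Under (a), (b) and (c), the stratified interval satisfies
\[
\PP\bigl(\text{group $n$ is covered}\bigm| |\Stest_n|\in C\bigr)\ge1-\alpha
\]
for every stratum $C$ with $\PP(|\Stest_n|\in C)>0$.
\end{theorem}

Thus a small stratum may give an infinite interval, but it does not lose
validity.

\subsection{Conformal Quantile Regression}

Our proofs never use the formula for $s$. They apply to any real score computed
by a fixed rule from the samples in $T$, with ``covered'' meaning
$s(\Stest_j)\le Q_j$. Following \citet{romano2019}, Luo and Zhou fit lower and
upper quantiles $\ell_i$ and $u_i$ and take
\[
s(T)=\max\Bigl\{\sum_{i\in T}(\ell_i-y_i),\ \sum_{i\in T}(y_i-u_i)\Bigr\}.
\]
Here $s(T)\le Q$ says exactly that $\sum_T y_i$ lies in
$[\sum_T\ell_i-Q,\ \sum_Tu_i+Q]$. All three theorems therefore hold for these
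intervals too.

\section{Related Work}

The closest work is \citet{luo2025}. The algorithms, the statement of
Theorem~\ref{thm:disjoint} and the $\delta$ bound are theirs. So is the
observation that reversing the split inside one group preserves its law and
affects only the groups that meet it. The other ideas we use have the following
origins.

\paragraph{Counting Proofs.} The usual quantile lemma says that the last of $n$
exchangeable scores is at most the $m$-th smallest of the others with probability
at least $m/n$; see \citet[Lemma~1]{tibshirani2019}. It is proved by noting that
each score is equally likely to be the last, and counting
\citep{shafer2008,angelopoulos2024}. Our final step is this classical count. We
apply it directly to the groups, so no reduction to exchangeable scores has to
precede it.

\paragraph{Design-Based Inference.} Fixing the data and obtaining coverage from a
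random choice of units is the viewpoint of \citet{wieczorek2023}. In particular,
\citet[Lemma~4]{zhang2026} draw the held-out unit at random to obtain coverage
averaged over a fixed sample. In symmetric calibration with a given split, the
scores being compared change with the target. Our reading of the coins removes
that dependence.

\paragraph{Grouped Data.} \citet{dunn2023} draw one observation from each group
and apply ordinary conformal prediction. In that spirit, one could merge the
first and third steps of Luo and Zhou by proving that
$s(\Scal_1),\dots,s(\Scal_{n-1}),s(\Stest_n)$ are exchangeable. That route still
needs both an argument about the joint law of the scores and the quantile lemma.
Broader frameworks for grouped data appear in \citet{lee2023} and
\citet{dobriban2023}.

\paragraph{Mondrian Conformal Prediction.} Counting separately within categories
is the Mondrian method of \citet{vovk2005}. Theorem~\ref{thm:strata} applies it
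with the category of a group determined by its number of heads.

\section{Application}

We describe what the results give in the two settings studied by
\citet{luo2025}. The algorithms are unchanged, and we refer to their paper for
experiments.

\subsection{Application 1: Group Average Prediction}

The classes of a fixed dataset are disjoint but need not be exchangeable. The
second paragraph of Appendix~\ref{app:main} does not use (b), so for every dataset
\[
\frac1n\sum_{j=1}^n\PP(\text{group $j$ is covered}\mid\text{data})\ge1-\alpha.
\]
This is a precise form of their half-sampling interpretation of the theorem. An
empty test part counts as covered. For a nonempty one, dividing the interval by
$|\Stest_j|$ gives an interval for the average of its labels.

\subsection{Application 2: Path Cost Prediction}

Fix a network with its labels and predictions. Draw $n$ independent, identically
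distributed routes, independently of the split, and let $S_k$ consist of the
non-training edges of route $k$. Then Theorem~\ref{thm:overlap} applies. The loss
of coverage is at most the square root of the probability that two random routes
share a non-training edge, even if a few long routes meet most of the others.

\section{Conclusion}

Choosing the target after the coins reduces the validity of symmetric calibration
to a uniform draw from a sorted list. The guarantees for overlapping groups and
for strata follow by counting in the same list.

\appendix

\section{Proof of Theorem~\ref{thm:disjoint}}\label{app:main}

Given the data, the probability that group $j$ is covered is the same function of
$(Z_j,(Z_k)_{k\ne j})$ for every $j$. By (b), its expectation does not depend on
$j$. We may therefore replace the target $n$ by an independent uniform
$J\in[n]$.

Fix the data. Toss a fair coin for each index, let $H_k$ be the set of heads in
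$S_k$, and list the groups in nondecreasing order of $s(H_k)$, with ties in any
fixed order. Now draw $J$. Read heads as ``test'' inside $S_J$ and as
``calibration'' outside it, and read tails the opposite way. For every value of
$J$, this split has the law in (c). Moreover $\Stest_J=H_J$, and by (a),
$\Scal_k=H_k$ for all $k\ne J$. So only groups listed before $J$ can be counted
in~\eqref{eq:cover}, and $J$ is covered whenever it is among the first $m$ in the
list. This has probability $m/n\ge1-\alpha$. \qed

\section{Proof of Theorem~\ref{thm:overlap}}

Use the random target, coins, list and split of Appendix~\ref{app:main}. Given
the data and the coins, call a group \emph{bad} if it is among the first $m$ but
would not be covered as the target. If $L$ is the number of bad groups, the
coverage probability is at least $(m-\EE L)/n$.

Let $j$ be a bad group in position $r$. With target $j$ we still have
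$\Stest_j=H_j$, and $\Scal_k=H_k$ whenever $S_k\cap S_j=\emptyset$. At least $m$
groups are counted in~\eqref{eq:cover}, and each of them precedes $j$ or meets it.
Hence $j$ meets at least $m-r+1$ later groups.

Over the $L$ bad groups, the numbers $m-r+1$ are distinct positive integers. Each
is at most $n\delta$, so $L\le n\delta$. Their sum is at least $L^2/2$. It is also
at most the number $e$ of unordered pairs of groups that meet, since a pair is
counted only at its earlier member. By (b), $2\,\EE e=n(n-1)\rho$, so
$(\EE L)^2\le\EE[L^2]\le n^2\rho$. Therefore
$\EE L/n\le\min\{\EE\delta,\sqrt\rho\}$. \qed

\section{Proof of Theorem~\ref{thm:strata}}

As in Appendix~\ref{app:main}, neither $\PP(|\Stest_j|\in C)$ nor
$\PP(j\text{ is covered},\,|\Stest_j|\in C)$ depends on $j$, so we may use the
same construction. Fix the data and the coins, and put $G=\{k:|H_k|\in C\}$. Then
$|\Stest_J|\in C$ exactly when $J\in G$. In that case the algorithm calibrates on
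$G\setminus\{J\}$, so $N+1=|G|$, and $J$ is covered if it is among the first
$\lceil|G|(1-\alpha)\rceil$ members of $G$ in the list. Averaging over $J$, the
coins and the data gives
\[
\PP(J\text{ is covered},\,J\in G)\ge(1-\alpha)\frac{\EE|G|}{n}
=(1-\alpha)\,\PP(J\in G).
\]
Dividing by $\PP(J\in G)$ proves the theorem. \qed

\end{document}
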